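# Exact and Asymptotically Optimal Capture Fractions against Periodically Arriving Intruders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit a game of Pourghorban and Maity in which a unit-speed defender guards a circular target of radius $r_T$. Every $T$ time units, an intruder with speed $\nu<1$ and sensing radius $\rho$ enters a sufficiently wide annulus around the target at a uniformly random bearing. Each pursuit starts on the chosen intruder's sensing boundary, and the other intruders keep their course. A lower bound on the capture fraction of the *Earliest Breach* strategy is known when a pursued intruder runs to the outermost point of its Apollonius circle. For such intruders and $\rho<(1+\nu)r_T$, we determine this fraction exactly for every $T$, through an explicit one-dimensional Markov chain. We also find the optimal capture fraction as $T\to0$. It is given by a minimum mean cycle, and is asymptotic to $T/\rho$ when the annulus has width at least $2\rho/(1-\nu)$. Finally, we allow arbitrary evasion by the pursued intruder, whose velocity the defender observes. The optimum is then asymptotic to $(1-\nu)T/\rho$, and for every $T$ it is within absolute constant factors of $\min\{1,\,(1-\nu)T/\rho,\,\sqrt{T/(\nu r_T)}\}$.

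**Keywords.** Target defense, pursuit-evasion, capture fraction, dynamic vehicle routing.

## I. Introduction

This paper asks what fraction of a periodic stream of intruders a single faster defender can capture before they reach a circular target. The question combines the target guarding games of Isaacs [1] with dynamic vehicle routing [2]. Every capture requires a pursuit, and the place where that pursuit ends determines which intruders can be reached next.

For Poisson arrivals of intruders that never evade, Smith, Bopardikar and Bullo [3] studied the guarding of a segment, and Bajaj and Bopardikar [4] that of a circle. The latter found upper and lower bounds proportional to the inverse square root of the arrival rate. Intruders with a limited sensing range appear in [5]. Pourghorban et al. [6] treated such intruders arriving one after another, and introduced the *engagement surface* and the *capture circle*. That work has since been extended to conical environments [7] and to Dubins vehicles [8] by Markov chain methods. In [6]–[8], only one intruder is present at a time.

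The closest work is that of Pourghorban and Maity [9], where arrivals have period $T$ and many intruders may be present together. Its main result [9, Lemma 2] is the lower bound

$$c_\infty=\frac{T}{\rho/(1-\nu)+\tau_{\rm avg}}$$

for the Earliest Breach strategy. Here $\tau_{\rm avg}$ bounds the mean time needed to start a pursuit, whose distribution is regarded in [9] as intractable. For small $T$, this guarantees at most about one capture in the time an intruder needs to cross the whole annulus (Remark 1). We know of no later improvement, and of no upper bound for this game.

Under the rules and parameter ranges of Section II, our contributions are the following.

(i) For the intruder behavior of [9] and $\rho<(1+\nu)r_T$, we replace $c_\infty$ by the exact almost sure capture fraction, for every $T$ (Theorem 1).

(ii) We determine the optimal capture fraction as $T\to0$, including its leading constant, both for that behavior and for arbitrary evasion with observed velocity (Theorem 2). In the setting of (i), Earliest Breach is never asymptotically optimal.

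(iii) For arbitrary evasion with observed velocity, we determine the optimum for every $T$ up to absolute constant factors (Theorem 3).

Section II states the model, Section III treats a single engagement, and Section IV describes three strategies. Section V analyzes Earliest Breach and Section VI the optimum. Section VII gives an example, and Section VIII concludes.

*Notation:* Vectors are bold, $\hat{\mathbf u}(\theta)=[\cos\theta,\sin\theta]^\intercal$, and $a^+=\max\{a,0\}$. The sensing radius $\rho>0$ is written $\rho_A$ in [9].

## II. Preliminaries

### A. Problem Formulation

The *Target Sensing Region* (TSR) is the annulus $r_T\le\|\mathbf x\|\le R_0\triangleq r_T+\rho_T$. Intruder $i=0,1,\dots$ appears at time $iT$ at $R_0\hat{\mathbf u}(\theta_i)$ and moves radially inward with speed $\nu\in(0,1)$. The $\theta_i$ are independent and uniform. An intruder's *age* is the time since it appeared.

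The defender starts at the origin, has speed at most $1$, and sees all intruders in the TSR. Capture means coincidence of positions in the closed TSR. We use the following rules, which underlie the analysis in [9].

- A pursuit starts from an *engagement*. This is a pair of intruder and defender positions $(\mathbf x_A,\mathbf x_D)$ at distance $\rho$ whose Apollonius disc lies in the TSR.
- One intruder is pursued at a time, and only that intruder can be captured. It is lost if the pursuit is abandoned.
- An intruder that is not being pursued keeps its radial course, even if it senses the defender.

We consider two behaviors of the pursued intruder.

- **Model P (prescribed).** It runs straight, at speed $\nu$, to the point $\mathbf x_p$ of its Apollonius disc farthest from the origin, and is captured there. This is the assumption of [9, Remark 4].
- **Model E (evasive).** It moves arbitrarily with speed at most $\nu$, and the defender observes its current velocity.

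Let $N(t)$ count the captures up to time $t$. The capture fraction is $J=\liminf_{t\to\infty}N(t)/\lfloor t/T\rfloor$. We write $J_P^*$ and $J_E^*$ for the supremum of the values of $J$ that a causal strategy guarantees almost surely in each model. In Model E, the guarantee must hold against every evasion.

### B. Parametric Assumption

Let $\alpha=(1-\nu^2)^{-1}$, $\gamma=\nu\alpha$ and $\beta=\nu\gamma$. Throughout, we make the assumption of [9],

$$(1+2\gamma)\rho\le\rho_T,\qquad \nu r_T\le\rho_T. \tag{1}$$

For the results on Earliest Breach only, we also assume

$$\rho<(1+\nu)r_T. \tag{2}$$

Apart from the case of equality, (2) is the range in which the arcsine formula [9, (5b)] gives the bearing of every point of the engagement surface. Define

$$\begin{gathered}\tau_\pm=\frac{\rho}{1\mp\nu}=(\alpha\pm\gamma)\rho,\qquad H=\frac{\rho_T}{\nu},\qquad R=r_T+2\gamma\rho,\\ y_-=r_T-\tau_-,\qquad y_+=R+\tau_-,\\ a_R=\frac{R_0-R}{\nu}=H-\tau_+-\tau_-,\qquad a_*=H-r_T-R=a_R-2y_-.\end{gathered}\tag{3}$$

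Here $H$ is the time needed to cross the TSR, and $R$ is the radius of the capture circle. Assumption (1) says that $a_R\ge\rho/\nu$ and $H\ge r_T$, so that $a_*\ge-R$. Assumption (2) says that $y_->0$.

### C. Apollonius Circle

Write $\mathbf x_D-\mathbf x_A=d\,\mathbf n$ with $d>0$ and $\|\mathbf n\|=1$. The Apollonius disc $\{\mathbf x:\|\mathbf x-\mathbf x_A\|\le\nu\|\mathbf x-\mathbf x_D\|\}$ has radius $\gamma d$ and center $\mathbf x_C=\mathbf x_A-\beta d\,\mathbf n=\mathbf x_D-\alpha d\,\mathbf n$.

A pair with $d=\rho$ is therefore an engagement exactly when $z=\|\mathbf x_C\|$ lies in $[r_T+\gamma\rho,\,R_0-\gamma\rho]$. If $\psi\in[0,\pi]$ is the angle between $\mathbf n$ and $\mathbf x_C$, then

$$\|\mathbf x_D\|=D(z,\psi)\triangleq\big(z^2+\alpha^2\rho^2+2\alpha\rho z\cos\psi\big)^{1/2}. \tag{4}$$

The next lemma is the classical property of parallel pursuit [10]. We include its proof for completeness.

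**Lemma 1.** From any engagement in Model E, the defender can capture the intruder inside the initial disc within time $\tau_+$. No capture takes less than $\tau_-$. If the intruder flees with constant velocity $-\nu\mathbf n$, no capture takes less than $\tau_+$. △

*Proof.* Against velocity $\mathbf v$, the defender uses $\mathbf v-\lambda\mathbf n$, where $\lambda>0$ solves $\|\mathbf v-\lambda\mathbf n\|=1$. Then $\mathbf n$ is constant and $\dot d=-\lambda\le-(1-\nu)$.

The inequality $\|\mathbf v\|\le\nu\|\mathbf v-\lambda\mathbf n\|$ is equivalent to $\|\mathbf v+\beta\lambda\mathbf n\|\le\gamma\lambda$. Thus the center of the disc moves no faster than its radius shrinks, and the discs are nested.

Finally, the gap along the initial direction $\mathbf n$ closes at rate at most $1+\nu$ in general, and at most $1-\nu$ under straight flight. ∎

## III. Game Phases

Following [9], the approach to an engagement is the *partial information phase*, and the pursuit is the *full information phase*.

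### A. Partial Information Phase

This subsection assumes (2).

#### 1) Engagement Surface

The engagement surface [6] consists of the engagements with $z=r_T+\gamma\rho$. We parametrize it by the defender's radius $y$, which by (4) ranges over $\mathcal Y=[y_-,y_+]$.

Expanding the norms gives $\|\mathbf x_A\|^2-\nu^2\|\mathbf x_D\|^2=(1-\nu^2)(z^2-\gamma^2\rho^2)$. Hence the intruder's radius and age at the engagement are

$$A(y)=\sqrt{\nu^2y^2+(1-\nu^2)r_TR},\qquad L(y)=\frac{R_0-A(y)}{\nu}. \tag{5}$$

The function $L$ is concave, $-1<L'<0$, and $L(y_\pm)=H-\tau_\pm$.

Place the intruder on the positive first axis. Up to reflection in that axis, the engagement point is $\mathbf x_{\rm eng}(y)=y\hat{\mathbf u}(\phi(y))$. In terms of the first coordinate $\xi\in[-1,1]$ of $\mathbf n$,

$$\mathbf x_{\rm eng}=\big[A+\rho\xi,\ \rho\sqrt{1-\xi^2}\big]^\intercal,\qquad A=\beta\rho\xi+\sqrt{z^2-\beta^2\rho^2+\beta^2\rho^2\xi^2}. \tag{6}$$

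So $A$ is convex in $\xi$, and both $A$ and $y$ have positive derivative in $\xi$. The first coordinate of $\mathbf x_{\rm eng}$ is at least $y_->0$. Thus $0\le\phi<\pi/2$, and $\phi(y_\pm)=0$.

#### 2) Capturability of an Intruder

Suppose the defender is on the capture circle. An intruder's *signed age* $a$ is the current time minus its arrival time. If $a\ge0$, we test the intruder now. If $a<0$, the defender retreats toward the origin, and we test the intruder when it arrives.

In both cases the test is made from radius $r(a)=\min\{R,(R+a)^+\}$. Note that $r(a)+a^+=R+a$ for $a\ge-R$.

Let $\delta\in[0,\pi]$ be the angular separation of the two agents. Of two mirror-image engagement points, the one on the defender's side is at least as close. Hence $y$ is *feasible*, meaning reachable in time, exactly when

$$\|\mathbf x_{\rm eng}(y)-r(a)\hat{\mathbf u}(\delta)\|\le L(y)-a^+. \tag{7}$$

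This is the constraint of [9, (9)]. We call the intruder *capturable* if some $y$ is feasible, which is what [9, Algorithm 2] needs in order to engage it. Since $L$ decreases, the earliest engagement is the largest feasible $y$, denoted by $Y(a,\delta)$. For Borel sets $B\subseteq\mathcal Y$, define

$$Q(a,B)=\tfrac1\pi\,\big|\{\delta: Y(a,\delta)\text{ exists and lies in }B\}\big|,\qquad q(a)=Q(a,\mathcal Y).$$

**Lemma 2.** Under (1) and (2), the following hold.

(a) If $a\le a_*$, then $q(a)=1$. If $a>a_*$, then $1-q(a)\ge\min\{1,(a-a_*)/(\pi R)\}$. If $a>a_*$ and $H=r_T$, then also $1-q(a)\ge1/2$.

(b) For every $a$, $q(a)\ge\min\{1,(L(R)-a)/(4R)\}$.

(c) If $y$ is feasible, then $L(R)-a\ge(1-\sigma)|y-R|$, where $\sigma=-L'(R)<1$. △

*Proof.* Write $r=r(a)$.

(a) If $a\le a_*$, then $y_-+r\le L(y_-)-a^+$, so $y_-$ is feasible for all $\delta$.

The point $\mathbf b=r_T\hat{\mathbf u}(0)$ is not interior to the Apollonius disc, so $\|\mathbf x_{\rm eng}(y)-\mathbf b\|\le H-L(y)$. Capturability therefore requires

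$$\|r\hat{\mathbf u}(\delta)-\mathbf b\|\le H-a^+. \tag{8}$$

Let $a>a_*$. The left side of (8) is at least $r+r_T-R(\pi-\delta)$, so (8) fails when $R(\pi-\delta)<a-a_*$. If $H=r_T$, it also fails for all $\delta\ge\pi/2$, because $r>0$.

(b) By (5), $A(R)^2=R^2-2\nu\rho R\le(R-\nu\rho)^2$. Averaging the bounds $a_R\ge r_T-2\alpha\rho$ and $a_R\ge\rho/\nu$ with weights $1-\nu$ and $\nu$, we obtain

$$L(R)\ge a_R+\rho\ge(1-\nu)(r_T-2\alpha\rho)+2\rho=(1-\nu)R. \tag{9}$$

Suppose first that $r\ge y_-$. Then $y=r$ is feasible whenever $r|\delta-\phi(r)|\le L(r)-a^+$. Hence $q(a)\ge\min\{1,(L(r)-a^+)/(\pi r)\}$, which settles the case $a\ge0$.

If $a<0$, then $r=R+a$. Since $A(r)\le A(R)\le R$,

$$L(r)-L(R)=\frac{\nu(R-r)(R+r)}{A(R)+A(r)}\ge\frac{\nu r(R-r)}{R}.$$

Together with (9), this gives

$$RL(r)\ge rL(R)+(R-r)\big(L(R)+\nu r\big)\ge r\big(L(R)-a\big),$$

which suffices.

Now suppose that $r<y_-$. By (a), we may take $a>a_*$. Then $r=R+a>0$ and $y_-\le L(y_-)<y_-+r$. Choose $w\in(0,\pi)$ with $\|y_-\hat{\mathbf u}(0)-r\hat{\mathbf u}(w)\|=L(y_-)$, so that $q(a)\ge w/\pi$.

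Because $L(y_-)\ge y_-$, we have $r\ge r_1\triangleq2y_-(\cos w)^+$. The function $s\mapsto\|y_-\hat{\mathbf u}(0)-s\hat{\mathbf u}(w)\|-s$ is nonincreasing and equals $y_--r_1$ at $s=r_1$. Hence $0<L(y_-)-r\le y_--r_1$, and

$$\frac{L(R)-a}{R}\le1+\frac{L(y_-)-r}{y_-}\le2-2(\cos w)^+\le\frac{4w}{\pi}.$$

(c) By (7), $L(y)-a^+\ge|y-r|\ge|y-R|-(a^+-a)$. By concavity, $L(y)-L(R)\le\sigma|y-R|$. The two inequalities give the claim. ∎

### B. Full Information Phase

In Model P, the engagement $(z,\psi)$ ends in a capture at radius $z+\gamma\rho$ after time

$$t_{\rm cap}(\psi)=\|\mathbf x_p-\mathbf x_D\|=\alpha\rho\sqrt{1+\nu^2-2\nu\cos\psi}. \tag{10}$$

The defender ends at its starting radius when $\cos\psi=\nu-\rho/(2z)$, and such a $\psi$ exists under (2). This pursuit lasts $\rho\sqrt{\alpha(1+\gamma\rho/z)}$. On the engagement surface, that duration is

$$\tau_{EB}\triangleq\frac{\rho}{\sqrt{1-\nu^2}}\sqrt{\frac{r_T+2\gamma\rho}{r_T+\gamma\rho}}. \tag{11}$$

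Under (2), let $S(y)=L(y)+t_{\rm cap}$ be the intruder's age at capture after the surface engagement $y$. By (4) and (10), $S$ is decreasing and Lipschitz, with

$$S(R)=L(R)+\tau_{EB},\qquad S(y_-)=H+2\gamma\rho,\qquad S(y_+)=L(y_+)+\tau_-\ge L(R). \tag{12}$$

For the optimal strategy we need all engagements, and we no longer assume (2). In Model P, capture radii lie in $[R,R_0]$. The time between consecutive captures at radii $r$ and $r'$ is at least

$$C(r,r')=\min_{\psi}\big\{|D(r'-\gamma\rho,\psi)-r|+t_{\rm cap}(\psi)\big\}.$$

Define the minimum cycle mean

$$\tau_P=\inf\Big\{\frac1n\sum_{k=1}^nC(r_{k-1},r_k):\ n\ge1,\ r_k\in[R,R_0],\ r_n=r_0\Big\}. \tag{13}$$

The cost $C$ is $1$-Lipschitz in each argument. Karp's algorithm [11] on a grid of mesh $h$ therefore finds $\tau_P$ to within $h$.

**Lemma 3.** Under (1), $\rho\le\tau_P\le2\rho/(1+\nu)$. If $\rho_T\ge2\rho/(1-\nu)$, then $\tau_P=\rho$. If (2) holds, then $\tau_P<\tau_{EB}$. △

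*Proof.* Let $z=r'-\gamma\rho$. We have $D\ge z+\alpha\rho\cos\psi$ and $t_{\rm cap}\ge\alpha\rho(1-\nu\cos\psi)$. It follows that $t_{\rm cap}\ge\rho+\nu(r'-D)$, and so

$$C(r,r')\ge\rho+\nu(r'-r). \tag{14}$$

Summing over a cycle gives $\tau_P\ge\rho$. Taking $r'=r$ and $\psi=0$ gives $\tau_P\le2\tau_-$.

Equality holds in (14) for $r'=r+\tau_+$, with $\psi=\pi$, and for $r'=r-\tau_-$, with $\psi=0$. If $\rho_T\ge2\tau_+$, then $R_0-R\ge\tau_++\tau_-$, so one of these two steps always stays in $[R,R_0]$. A walk of $n$ such steps, closed by one arbitrary step, costs $n\rho+O(1)$. Hence $\tau_P=\rho$.

Finally, under (2), $C(R_0,R_0)\le\rho\sqrt{\alpha(1+\gamma\rho/z)}$ with $z=R_0-\gamma\rho>r_T+\gamma\rho$. This is less than $\tau_{EB}$. ∎

## IV. Defender Strategy

We recall the strategy of [9] and introduce two others. The new strategies conduct their pursuits as in Lemma 1, which in Model P is a straight run to $\mathbf x_p$.

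### A. Earliest Breach Strategy

At time $0$ and after each capture, the defender selects the capturable intruder closest to the target. It goes to the earliest feasible point of that intruder's engagement surface. A fixed rule chooses between mirror images. If no intruder is capturable, the defender moves toward the origin at unit speed, stops there, and repeats the test at every arrival.

### B. Template Strategy

This strategy first chooses the geometry of an engagement and then looks for an intruder that fits it. Fix $\epsilon\in(0,\tau_-/3]$ and repeat the following steps.

1. Choose an engagement $(\mathbf x_A,\mathbf x_D)$, the *template*, and move radially to $\mathbf x_D$. Let $a=(R_0-\|\mathbf x_A\|)/\nu$, which lies in $[\tau_-,H]$.
2. Look for an intruder not yet pursued whose age is in $[a-3\epsilon,a-\epsilon]$ and whose bearing is within $\epsilon/(R_0+\rho)$ of that of $\mathbf x_A$. If there is none, wait for time $\epsilon$ and look again.
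3. Circle the origin through the difference of these two bearings, which takes time at most $\epsilon$. Start the pursuit when the intruder has age $a$.

The pursuit starts from a rotated copy of the template, at most $3\epsilon$ after a successful search. The templates are specified in the proof of Theorem 2.

### C. Sector Sweep Strategy

This strategy serves cells in cyclic order, an idea from [2]. Put

$$\ell=\sqrt{\nu r_TT},\qquad \Lambda=\max\{T,\tau_+,\ell\}.$$

For $0\le x\le a_R$, an intruder with bearing $\theta$ and age $H-\tau_--x$ can be engaged *head-on* from $(y_-+\nu x)\hat{\mathbf u}(\theta)$, since then $z=r_T+\gamma\rho+\nu x$. Here $y_-$ may have either sign.

If $r_T\le20\Lambda$, let $k=\lceil42\Lambda/T\rceil$. The defender engages every $k$-th intruder head-on with $x=0$, and returns to the origin each time, as in the stay-at-center policy of [4].

If $r_T>20\Lambda$, let $k=\lceil29\Lambda/T\rceil$, and divide the bearings into $M=\lceil r_T/(2\Lambda)\rceil$ equal sectors. Each sector has a *post* on its bisector at radius $y_-$. The *candidates* of round $n$ are those intruders $nk+i$, $0\le i<M$, whose bearings lie in sector $n\bmod M$.

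Let $s_n=nkT+H-\tau_-$. At time $s_n-7\Lambda$ the defender is at the post of this sector. If there is a candidate, it engages one head-on at time $s_n$. It then moves to the next post. Finitely many initial rounds are skipped so that it can reach its first post.

## V. Exact Performance of the Earliest Breach Strategy

For $y\in\mathcal Y$ and $j\ge1$, let $w_j(y)=\prod_{i=1}^{j-1}\big(1-q(S(y)-iT)\big)$. Define

$$K(y,B)=\sum_{j\ge1}w_j(y)\,Q(S(y)-jT,B),\qquad m(y)=\sum_{j\ge1}w_j(y). \tag{15}$$

By (12), $S(y)-a_*\le2R$. Lemma 2(a) then shows that both sums have at most $\lceil2R/T\rceil$ nonzero terms, and that $K$ is a Markov kernel.

**Theorem 1.** Consider Model P under (1) and (2). For every $T>0$, the kernel $K$ has a unique invariant probability measure $\mu$, and under Earliest Breach

$$\lim_{t\to\infty}\frac{N(t)}{\lfloor t/T\rfloor}=J_{EB}\triangleq\Big(\int m\,d\mu\Big)^{-1}\quad\text{almost surely}. \tag{16}$$

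The bounds $\inf K^nm\le1/J_{EB}\le\sup K^nm$ hold for all $n$, and their gap decays geometrically. Moreover,

$$J_{EB}\ge\frac{T}{\frac{1+\nu}{1-\nu}\rho+\sqrt{2\pi RT}+2T}. \tag{17}$$

As $T\to0$ with the other parameters fixed,

$$J_{EB}=\frac{T}{\tau_{EB}+O(\sqrt T)}. \tag{18}$$

△

*Proof.* By the triangle inequality, an engagement that cannot be reached in time now cannot be reached from any later position of the defender. So an intruder that fails the test once fails it forever.

Let $I_n$ be the index of the $n$-th captured intruder, and let $y_n$ be its engagement radius. Every older intruder was gone or failed the test when $I_n$ was chosen. Hence $I_{n+1}$ is the first of $I_n+1,I_n+2,\dots$ to pass the test. At the $n$-th capture, intruder $I_n+j$ has signed age $S(y_n)-jT$, and its test is (7).

The selection of an intruder does not depend on younger ones. Thus the event $\{I_n=i\}$, and on it the defender's path up to the $n$-th capture, are determined by $\theta_0,\dots,\theta_i$. A retreat does not change the defender's bearing. Given this history, the separations $\delta$ of the later intruders are therefore independent and uniform on $[0,\pi]$. It follows that $(y_n)$ is a Markov chain with kernel $K$, and that $I_{n+1}-I_n$ has conditional mean $m(y_n)$.

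Lemma 4 below shows that all the measures $K^2(y,\cdot)$ dominate a common nonzero measure. We use the standard consequences of this Doeblin condition [12, Chs. 16–17]:

- the invariant law $\mu$ exists and is unique;
- $K^n(y,\cdot)\to\mu$ geometrically in total variation, uniformly in $y$;
- averages of a bounded function along the chain converge almost surely to its $\mu$-mean, from every initial state.

The variables $I_{n+1}-I_n-m(y_n)$ are bounded martingale differences, so $I_n/n\to\int m\,d\mu$ almost surely. The $n$-th capture occurs at time $I_nT+S(y_n)$, which proves (16). The claim about $K^nm$ follows from $\int K^nm\,d\mu=\int m\,d\mu$ and the uniform convergence.

For the remaining claims, start the chain from $\mu$. Let $a$ be the signed age of the next selected intruder, let $y'$ be its engagement radius, and call $u=L(R)-a$ its *slack*. The time between the two captures is $S(y')-a$. By stationarity,

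$$T/J_{EB}=\mathbb E\big[S(y')-L(R)+u\big]. \tag{19}$$

Given the current state $y$, the successive intruders have slacks $L(R)-S(y)+jT$, $j\ge1$. By (12), the first positive one, $v$, is at most $T$. For each integer $i\ge0$, Lemma 2(b) gives

$$\Pr(u>v+iT\mid y)\le\prod_{j=0}^{i}\Big(1-\frac{v+jT}{4R}\Big)^+\le e^{-i^2T/(8R)}.$$

A Gaussian tail of this kind also underlies the explicit bounds in [3], [4]. Summing it yields

$$\mathbb Eu\le T+T\sum_{i\ge0}e^{-i^2T/(8R)}\le2T+\sqrt{2\pi RT}.$$

By (9) and (12), $S(y')-L(R)\le2\tau_+-\rho=(1+\nu)\tau_+$. With (19), this proves (17).

By Lemma 2(c), $u\ge0$ and $|y'-R|\le u/(1-\sigma)$. Since $S$ is Lipschitz, $S(y')-L(R)=\tau_{EB}+O(u)$. With (19), this proves (18). ∎

**Remark 1.** In [9, Lemma 3], $\tau_{\rm avg}\ge p_\Omega t^*_{\rm eng}$. Here $t^*_{\rm eng}\ge H-\tau_+$ is an engagement age, and the probability $p_\Omega$ tends to $1$ as $T\to0$. Hence $\limsup_{T\to0}c_\infty/T\le1/H$. By (18), the true rate is $1/\tau_{EB}$, and $\tau_{EB}\le\tau_+<H$. The ratio $H/\tau_{EB}$ grows without bound with $\rho_T$. △

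It remains to prove the mixing property used above.

**Lemma 4.** Under (1) and (2), for each $T>0$ there is a nonzero measure $\omega$ such that $K^2(y,\cdot)\ge\omega$ for all $y\in\mathcal Y$. △

*Proof.* Let $y_c=\max\{y\in\mathcal Y:y\le L(y)\}$, which exists because $H\ge r_T$. This is the engagement chosen from the origin, so $Y(a,\delta)=y_c$ for $a\le-R$.

Fix $\epsilon>0$. By Lemma 2(a), the probability that all tested intruders of signed age above $a_*+\epsilon$ fail is at least some $p_\epsilon>0$, uniformly in the state. Thus, for every $y$,

$$K(y,\cdot)\ge p_\epsilon\,Q(a,\cdot)\quad\text{for some }a\le a_*+\epsilon. \tag{20}$$

We also use the elementary fact that

$$\|y\hat{\mathbf u}(\phi)-r\hat{\mathbf u}(\delta)\|\le y\quad\text{if }0\le r\le y\text{ and }|\delta-\phi|\le\pi/3. \tag{21}$$

*Case 1: $y_c=y_+$.* Take $\epsilon=y_-$ in (20), so that $a\le a_R-y_-$. If $a\le0$, then $y_+$ is feasible for $\delta\le\pi/3$ by (21). If $a>0$, it is feasible for $\delta\le y_-/R$, since then $\tau_-+R\delta\le L(y_+)-a$. Hence $\inf_yK(y,\{y_+\})>0$, which suffices.

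*Case 2: $y_c=y_-$.* Then $L(y_-)=y_-$, so $H=r_T$ and $a_*=-R$. By Lemma 2(a), every intruder with signed age above $-R$ fails with probability at least $1/2$. Hence $\inf_yK(y,\{y_c\})>0$.

*Case 3: $y_-<y_c<y_+$.* Here $L(y_c)=y_c$. Also $L(y_+)<y_+$, that is, $a_R<R$. We proceed in three steps.

*Step 1: a density near $y_c$.* We claim that for each $\bar a\in(-R,a_*]$ there is $\kappa>0$ such that

$$Q(a,\cdot)\ge\kappa\,\mathrm{Leb}|_{[y_c-\kappa,\,y_c+\kappa]}\quad\text{whenever }|a-\bar a|\le\kappa. \tag{22}$$

Let $r=r(\bar a)>0$ and $f(\delta)=\|\mathbf x_{\rm eng}(y_c)-r\hat{\mathbf u}(\delta)\|-y_c+\bar a^+$. Since $\phi<\pi/2$, we have $f(\pi)>0$. On the other hand,

$$f(\phi(y_c))=\max\{\bar a^+-r,\ r+\bar a^+-2y_c\}<0.$$

The first entry is negative because either $\bar a\le0$, or $\bar a<a_R<R=r$. The second is negative because $L(y)+y$ increases, so that

$$r+\bar a^+\le L(y_-)-y_-<L(y_-)+y_-\le2y_c.$$

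Thus $f$ has a zero $\bar\delta\in(\phi(y_c),\pi)$, and $f'(\bar\delta)>0$.

For $a<a_R$ we have $L-a^+>0$ on $\mathcal Y$. Writing $\mathbf x=[x_1,x_2]^\intercal=r(a)\hat{\mathbf u}(\delta)$, condition (7) is then equivalent to $g\le0$, where $g=\|\mathbf x_{\rm eng}-\mathbf x\|^2-(L-a^+)^2$. By (5) and (6), as a function of $\xi$,

$$g(\xi)=2\Big(\frac{R_0-\nu a^+}{\nu^2}-x_1\Big)A-2\rho x_1\xi-2\rho x_2\sqrt{1-\xi^2}+\text{const}.$$

This function is convex, since $R_0-\nu a^+\ge R\ge x_1$ and $x_2\ge0$.

At $(\bar a,\bar\delta)$, it vanishes at the interior point $\xi_c$ corresponding to $y_c$. It is negative at $\xi=-1$, because

$$\|\mathbf x_{\rm eng}(y_-)-\mathbf x\|<y_-+r\le L(y_-)-\bar a^+.$$

By convexity, $g'(\xi_c)>0$. We apply the implicit function theorem with parameters $(r(a),a^+,\delta)$. For $(a,\delta)$ near $(\bar a,\bar\delta)$, the function $g$ has a zero near $\xi_c$ with positive slope. By convexity, this zero is the largest feasible $\xi$.

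Consequently, $Y$ and $\partial_\delta Y$ are continuous near $(\bar a,\bar\delta)$. At that point $Y=y_c$, and $\partial_\delta Y\ne0$ because $f'(\bar\delta)>0$. A change of variables gives (22).

*Step 2: reaching $y_c$.* Let $U=[y_c,y_c+\eta]$, where $0<\eta<\min\{y_c,R,y_+-y_c\}$. We claim that $\inf_yK(y,U)>0$.

Use (20) with $\epsilon$ equal to the $\kappa$ of $\bar a=a_*$. On $[-R+\eta,a_*+\epsilon]$, the quantity $Q(a,U)$ is bounded below by (22) and compactness.

If $a\le-R+\eta$, then $a^+=0$ and $r(a)\le\eta$. Any feasible $y>y_c$ satisfies $y-\eta\le L(y)<y_c$, and so lies in $U$. By (21), $y_c$ itself is feasible with probability at least $1/3$. Hence $Q(a,U)\ge1/3$, and the claim follows.

*Step 3: leaving $U$.* Let $j\ge1$ be the least integer with $\bar a=S(y_c)-jT\le a_*$. Take $\eta$ small and $y\in U$. The first $j-1$ intruders have signed ages above $a_*$ by a fixed margin. They therefore all fail with probability bounded below.

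The $j$-th intruder has signed age in $[\bar a-O(\eta),\bar a]$, because $S$ is decreasing and Lipschitz. If $\bar a\le-R$, it is engaged exactly at $y_c$. Otherwise (22) applies. In both cases, the measures $K(y,\cdot)$ with $y\in U$ dominate a common nonzero measure. Step 2 completes the proof. ∎

## VI. Performance of Optimal Strategies

This section needs only (1). Its upper bounds hold even for a defender that knows all future arrivals.

**Theorem 2.** Under (1), $J_P^*\le T/\tau_P$ and $J_E^*\le(1-\nu)T/\rho$ for every $T$. With the other parameters fixed,

$$\lim_{T\to0}\frac{J_P^*}{T}=\frac1{\tau_P},\qquad\lim_{T\to0}\frac{J_E^*}{T}=\frac{1-\nu}{\rho}.$$

In particular, $J_P^*\sim T/\rho$ if $\rho_T\ge2\rho/(1-\nu)$. If (2) holds, then $J_{EB}/J_P^*\to\tau_P/\tau_{EB}<1$. △

*Proof.* The upper bounds are part of Lemma 5 below. For the lower bounds we use the Template strategy.

In Model P, fix a cycle in (13) with mean $\bar\tau$, and follow it repeatedly using the minimizing angles $\psi$. Radial travel and pursuit then take time $n\bar\tau+O(1)$ over $n$ captures.

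In Model E, the defender first enters the TSR, and by Lemma 1 every capture leaves it there. From any radius $r\in[r_T,R_0]$, a template is available without travel. Indeed, by (4) it suffices that the intervals

$$[\,|r-\alpha\rho|,\ r+\alpha\rho\,]\qquad\text{and}\qquad[\,r_T+\gamma\rho,\ R_0-\gamma\rho\,]$$

meet. They do, since $\gamma<\alpha\le1+\gamma$ and (1) holds. Each pursuit takes at most $\bar\tau=\tau_+$.

It remains to bound the time lost in failed searches. Divide the arrival times into blocks $[i\epsilon,(i+1)\epsilon)$, and the bearings into finitely many equal sectors of angle at most $\epsilon/(R_0+\rho)$. Call a block *good* if every sector receives more than $H/\tau_-+1$ of its arrivals, and *bad* otherwise. Blocks are independent. For fixed $\epsilon$, each is bad with probability at most some $p(T)$ that tends to $0$ as $T\to0$.

A search at time $t\ge H$ covers the arrival times $[t-a+\epsilon,\,t-a+3\epsilon]\subseteq[t-H,t]$. This interval contains a whole block. By Lemma 1, at most $H/\tau_-+1$ pursuits have started since time $t-H$. The search therefore succeeds if that block is good.

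Hence all waiting after failed searches occurs within time $H+\epsilon$ after time $0$ or after the start of a bad block. By the strong law, it almost surely occupies a long-run fraction at most $(H+\epsilon)p(T)/\epsilon$ of the time, whatever the pursued intruders do. Thus

$$\frac JT\ge\frac{1-(H+\epsilon)p(T)/\epsilon}{\bar\tau+3\epsilon}.$$

Let $T\to0$, then $\epsilon\to0$, and in Model P let $\bar\tau\to\tau_P$. The last two claims follow from Lemma 3 and (18). ∎

**Theorem 3.** Under (1), for every $T>0$ and with $\Lambda=\max\{T,\ \rho/(1-\nu),\ \sqrt{\nu r_TT}\}$,

$$\frac{T}{50\Lambda}\le J_E^*\le\frac{9T}{\Lambda},\qquad\frac{T}{50\Lambda}\le J_P^*\le\frac{9T}{\max\{T,\rho,\sqrt{\nu r_TT}\}}.$$

△

*Proof.* The upper bounds follow from Lemma 5 and $\tau_P\ge\rho$. For the lower bounds we use Sector Sweep. By Lemma 1, the defender can be back at its engagement point within $2\tau_+\le2\Lambda$ of the start of a pursuit.

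Let $r_T\le20\Lambda$. The defender must leave the origin when the intruder has age $H-\tau_--|y_-|$. This is nonnegative, because $H\ge\max\{r_T,2\tau_-\}$. A round trip takes at most $2|y_-|+2\tau_+\le42\Lambda\le kT$. Hence $J=1/k\ge T/(43\Lambda)$.

Let $r_T>20\Lambda$. We have

$$(M-1)T+7\Lambda\le r_T/2+7\Lambda\le r_T-2\Lambda\le a_R\le H-\tau_-.$$

So every candidate has appeared by time $s_n-7\Lambda$ and admits a head-on engagement at time $s_n$. The distance from the post to the engagement point is at most

$$\pi r_T/M+\nu(M-1)T\le2\pi\Lambda+\Lambda/2<7\Lambda.$$

Neighboring posts are at most $4\pi\Lambda<13\Lambda$ apart. The defender thus reaches the next post by time $s_n+(2+7+13)\Lambda\le s_{n+1}-7\Lambda$, and the schedule is feasible.

Two rounds that use the same sector differ by at least $M$, so no intruder is a candidate twice. Each round has a candidate with probability $1-(1-1/M)^M\ge1-1/e$. These events are independent within each residue class of $n$ modulo $M$. By the strong law and $kT\le30\Lambda$,

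$$J\ge\frac{1-1/e}{k}\ge\frac{T}{50\Lambda}.\qquad∎$$

**Remark 2.** We have $\sqrt{RT}\le\ell/\sqrt\nu+\gamma\rho+T/2$. Under (2), inequality (17) and Theorem 3 therefore show that $J_P^*/J_{EB}$ is bounded by a constant depending only on $\nu$. △

The following lemma supplies the upper bounds.

**Lemma 5.** Assume (1). Let $\tau=\tau_P$ in Model P, and let $\tau=\tau_+$ in Model E with intruders that flee straight. Almost surely, every play of the defender satisfies

$$\limsup_{t\to\infty}\frac{N(t)}{\lfloor t/T\rfloor}\le\frac{T}{\max\{T,\ \tau,\ \ell/9\}}.$$

△

*Proof.* We may assume that there are infinitely many captures. Let the $n$-th successful pursuit start at time $t_n$, against intruder $i_n$. It suffices to show that $\bar t=\liminf t_n/n$ is at least $\max\{T,\tau,\ell/9\}$.

Clearly $t_n\ge(n-1)T$. In Model E, Lemma 1 gives $\bar t\ge\tau_+$. In Model P, closing the sequence of capture radii into a cycle adds a bounded cost, so $\bar t\ge\tau_P$. In both models, $\bar t\ge\rho$.

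For the last bound we use a first-moment count of paths. Let $\delta_{ij}\in[0,\pi]$ be the angle between bearings $\theta_i$ and $\theta_j$, and set

$$d_{ij}=\max\big\{\nu T|i-j|/2,\ 2r_T\sin(\delta_{ij}/2)\big\}.$$

At time $t_n$, intruder $i_n$ is on its original ray at radius $R_0-\nu(t_n-i_nT)\ge r_T$. Two consecutive such positions are at most $t_{n+1}-t_n+2\rho$ apart. Comparing their radii and their bearings gives

$$d_{i_ni_{n+1}}\le t_{n+1}-t_n+2\rho. \tag{23}$$

Since $\sin(\delta/2)\ge\delta/\pi$, for every $x>0$,

$$\sum_{j\ne i}\Pr(d_{ij}\le x)\le\frac{4x}{\nu T}\cdot\frac{x}{2r_T}=\frac{2x^2}{\ell^2}.$$

Integrating against $\lambda e^{-\lambda x}\,dx$ with $\lambda=6/\ell$ gives $\sum_{j\ne i}\mathbb Ee^{-\lambda d_{ij}}\le1/9$.

Along a sequence of distinct indices, the successive angles $\delta$ are independent. Consider all sequences of distinct indices $j_0,\dots,j_n$ with $j_0\le n$. By Markov's inequality, the probability that one of them has $\sum_{k=1}^nd_{j_{k-1}j_k}\le n\ell/3$ is at most $(n+1)(e^2/9)^n$.

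This bound is summable. Almost surely, no such sequence exists for all large $n$, and this event does not depend on the defender. By (23), $\bar t+2\rho\ge\ell/3$. Since $\bar t\ge\rho$, we conclude that $\bar t\ge\ell/9$. ∎

## VII. Numerical Example

The simulations of [9] use $r_T=4$, $\rho=1$, $\rho_T=5$ and $\nu=3/4$, which satisfy (1) and (2). The table gives the capture rate $J/T$ as $T\to0$, for these values and for a wider TSR. Its entries are evaluations of Remark 1, Lemma 3 and Theorems 1 and 2.

| Quantity | $\rho_T=5$ | $\rho_T=10$ |
|---|---|---|
| Guarantee $c_\infty$ of [9], Model P | at most $0.15$ | at most $0.075$ |
| Earliest Breach, Model P | $\sqrt{35/104}\approx0.580$ | $\sqrt{35/104}\approx0.580$ |
| Optimum, Model P | between $0.875$ and $1$ | $1$ |
| Optimum, Model E | $0.25$ | $0.25$ |

In the wider TSR, the rate $1$ is approached by mixing head-on engagements with engagements from directly behind, as in the proof of Lemma 3.

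## VIII. Conclusions

For the prescribed intruders of [9] and $\rho<(1+\nu)r_T$, we obtained the exact capture fraction of Earliest Breach for every arrival period. Under the parametric assumption of [9] alone, we found the leading term of the optimal capture fraction as $T\to0$, for prescribed intruders and for arbitrary evasion with observed velocity. In the latter model we also found the optimum for every period up to absolute constants, which we did not try to optimize.

The exact optimum at a general fixed period remains open. All our results rely on the rules of Section II-A. Natural next steps are to allow pursuits that start inside a sensing disc, and to let several intruders evade at once.
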